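# Graph Clustering With Data Missing at Random in the Mean: Lower Bounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantees of Vinayak, Oymak and Hassibi for clustering a partially observed graph extend when the set of observed pairs depends on the graph. We use the Stochastic Block Model with nearly equal clusters of size $k\ge\sqrt n$ and edge probabilities bounded away from 0 and 1. The observed set, taken alone, remains a uniform sample of rate $r$. If the data are missing at random in Rubin's sense, the guarantee for their Improved Program survives up to a constant. If each missing pair only has the correct conditional mean, the worst-case effective rate falls from $r$ to order $r^2$. We give an explicit success condition and three lower bounds. For fixed edge probabilities and small clusters, both of their programs can fail below cluster size of order $\sqrt n/r$. For $r\to0$, few clusters and many outliers, no estimator improves on our condition, even in the constant. For $r\to0$, $r\ge n^{-1/20}$ and $\log n\ll K\le n^{1/20}$ clusters without outliers, no efficient algorithm does so, assuming that a Gaussian mixture testing problem is hard. We prove that low-degree polynomials fail on that problem.

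## 1 Introduction

Graph clustering asks for groups of nodes that are denser than their surroundings. When every pair must be measured at a cost, as in crowdsourcing, only a fraction $r$ of the adjacency matrix is available. Vinayak, Oymak and Hassibi [1] gave explicit conditions under which two convex programs recover planted clusters from such data. For fixed edge probabilities, clusters of size of order $\sqrt{n/r}$ suffice.

Their analysis takes the *mask*, the set of observed pairs, to be independent of the graph. We ask how much of this independence is needed. We keep the law of the graph and the law of the mask, and change only their coupling. The weakest condition we consider says that, given all the observations, each missing pair is still an edge with its model probability. Under this condition every entry of the observed matrix has the same distribution as in [1], yet the thresholds change by a power of $r$.

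The reason is that the noise of the full graph has spectral norm of order $\sqrt n$. A mask can collect a fluctuation of this size into the observed pairs while leaving each missing pair unbiased. The signal, meanwhile, is multiplied by $r$.

### 1.1 The Two Convex Programs

Let $\hat A$ be the observed adjacency matrix with its missing entries set to $a\in[0,1]$, and with any diagonal in $[0,1]$. Let $J$ be the all-ones matrix, $\|\cdot\|_\star$ the nuclear norm, and $|\mathcal R|$ the sum of the squared cluster sizes. After eliminating the sparse variable, the programs of [1] take the following form.

**Simple Program** (with $a=1/2$):
$$\min_{0\le L_{lm}\le 1}\ \|L\|_\star+\lambda\langle J-2\hat A,L\rangle. \tag{1.1}$$

**Improved Program:**
$$\min_{0\le L_{lm}\le 1}\ \|L\|_\star+\lambda\langle J-\hat A,L\rangle\quad\text{subject to}\quad \langle J,L\rangle\ge|\mathcal R|. \tag{1.2}$$

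In (1.2), $a=1$ leaves the missing entries blank and $a=0$ treats them as non-edges. Both choices are discussed in [1]. A program *succeeds* if its unique solution is $L^0$, the indicator matrix of the cluster blocks.

### 1.2 Our Contributions

All results assume the model of Section 2.1.

- We show that Program 1.2 keeps the order of its guarantee when data are missing at random. When they are missing at random only in the mean, we give an explicit success condition with $r$ in place of $\sqrt r$ (Theorem 1).
- For fixed edge probabilities and small clusters, we construct a mask that defeats both programs, for every $\lambda$, below cluster size of order $\sqrt n/r$ (Theorem 2).
- The success condition has two terms. As $r\to0$, one is necessary for every estimator when there are many outliers (Theorem 3). The other is necessary for efficient algorithms in a polynomial range of parameters, under a hardness assumption (Theorem 4). Both constants are exact.

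### 1.3 Related Work

The guarantees in [1, 2] assume a mask independent of the graph. Rubin's classification of missing data [3] was applied to block models by Tabouy, Barbillon and Chiquet [4], who study variational inference. Semirandom models [5] alter the graph, whereas every entry reported here is a true entry of a true block model. Meng [6] showed that a slight dependence between sampling and values can greatly reduce the effective size of a sample when estimating a mean. We know of no earlier recovery thresholds under our condition.

Our constructions use the link between convex order and martingale couplings [7, 8]. Van Handel [9] compares subgaussian and Gaussian vectors in this order up to a constant, and Ercan [10] gives sharp comparisons of invariant matrices with a Gaussian reference. We need a sharp comparison with a bounded, non-Gaussian reference (Lemmas 4.2 and 4.4). We obtain it from two classical tools, Stein kernels and Lanczos tridiagonalization.

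Hiding a signal in an extreme eigenspace is the idea of quiet spectral planting [11, 12]. Our hardness assumption is a case of non-Gaussian component analysis [13]; see also [14]. The rank-one blocks in our dual certificate follow Perry and Wein [15].

## 2 Partially Observed Graph With a Dependent Mask

### 2.1 Model

**Definition 2.1** (Stochastic Block Model). *The $n$ nodes consist of $K$ disjoint clusters $\mathcal C_i$ of sizes $n_i$, and $n_0\ge0$ outliers. The entries $A_e$, indexed by pairs $e$, are independent Bernoulli$(P_e)$ variables. Here $P_e=p$ inside a cluster and $P_e=q$ otherwise.*

Throughout, $n_i=(1+o(1))k$ uniformly in $i$, $k\ge\sqrt n$, $r\ge1/n$, and $c_0\le q<p\le1-c_0$ for a fixed $c_0>0$. The parameters may vary with $n$. We identify vectors indexed by pairs with symmetric matrices having zero diagonal. "With high probability" (w.h.p.) means with probability $1-o(1)$.

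**Definition 2.2** (Observation Mechanisms). *A mechanism is a coupling of $A$ with a mask $\Omega$ whose entries are i.i.d. Bernoulli$(r)$. The coupling may depend on the clusters. The data are $A^{obs}=(\Omega,\Omega\circ A)$. The mechanism is*

- *missing at random (MAR) if $\mathbb P(\Omega=\omega\mid A)$ depends only on the entries of $A$ in $\omega$;*
- *missing at random in the mean (mean-MAR) if $\mathbb E[A_e\mid A^{obs}]=P_e$ whenever $\Omega_e=0$.*

Independence implies MAR. MAR says that, given the data, the missing entries have their model law jointly. Mean-MAR says this of each missing entry separately.

### 2.2 Results: Convex Programs

Put $\sigma_x=\sqrt{x(1-x)}$. Three quantities govern the results.

- $\mathbf D:=kr(p-q)$ is the effective density, as in [1].
- $\Gamma_{\rm spec}:=2\sigma_q\sqrt n$ is the spectral threshold.
- $\Gamma_{\rm deg}:=(\sigma_p+\sigma_q)\sqrt{2k\log n}$ is the degree threshold.

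**Theorem 1** (Success). *There is $C=C(c_0)$ such that, for any fixed $\epsilon>0$ and any $a$, Program 1.2 succeeds w.h.p. in each of the following cases, with $\lambda$ depending only on the parameters.*

1. *The mechanism is MAR and $\mathbf D\ge C\sqrt r\,(\Gamma_{\rm spec}+\Gamma_{\rm deg})$.*
2. *The mechanism is mean-MAR and $\mathbf D\ge(1+\epsilon+C\sqrt r)(\Gamma_{\rm spec}+\Gamma_{\rm deg})$.*

**Theorem 2** (Failure). *Fix $p$ and $q$. There is $c=c(c_0)>0$ such that, if $k=o(n)$, $rk\to\infty$ and $k\le c\sqrt n/r$, some mean-MAR mechanism has the following property. W.h.p., for all $\lambda\ge0$ and all $a$, $L^0$ is optimal for neither Program 1.1 nor Program 1.2.*

**Discussion:**

1. For fixed $p,q$ and $k\le n/\log n$, clusters of size of order $\sqrt{n/r}$ suffice for Program 1.2 under MAR. Under mean-MAR the required order is exactly $\sqrt n/r$.
2. For a small fixed $r$, Theorem 2 covers parameters that satisfy the success conditions of [1]. Those theorems therefore cannot be extended to mean-MAR, even with worse constants.

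### 2.3 Results: Arbitrary Algorithms

**Theorem 3** (All Estimators). *Fix $\epsilon\in(0,1)$ and let $r\le r_0(\epsilon,c_0)$. Suppose all $n_i=k$, $Kk\ge c_0n$, $n_0\ge c_0n$, and $\mathbf D\le(1-\epsilon)\Gamma_{\rm deg}$. There are mean-MAR mechanisms under which every estimator recovers a uniformly random partition exactly with probability $o(1)$.*

For efficient algorithms we use the following testing problem. Let $d=\lfloor n^{5/6}\rfloor$. Let $\theta_1,\dots,\theta_K\in\mathbb R^{K-1}$ be the vertices of a regular simplex, with $\langle\theta_i,\theta_j\rangle=K\mathbf 1_{i=j}-1$.

**Definition 2.3** (Hidden Mixture). *Given $V\in\mathbb R^{n\times d}$, distinguish*

- *$H_0$: $V$ has i.i.d. standard Gaussian entries;*
- *$H_1$: $V=[\sqrt{1-\gamma}\,\Theta+\sqrt\gamma\,G_1,\ G_2]\,O$.*

*Here the rows of $\Theta$ are i.i.d. uniform on $\{\theta_i\}$, $G_1$ and $G_2$ are standard Gaussian, $O$ is Haar orthogonal, and all four are independent.*

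**Theorem 4** (Efficient Algorithms). *Fix $\epsilon,\delta\in(0,1)$. There are $r_0,\gamma>0$ such that the following holds. Suppose $n_0=0$, $k=n/K$, $K\to\infty$, $K\le n^{1/20}$, $n^{-1/20}\le r\le r_0$, and $\mathbf D\le(1-\epsilon)\Gamma_{\rm spec}$.*

1. *Suppose that for every partition with $|n_i-k|\le k^{2/3}$ and every mean-MAR mechanism, a polynomial-time algorithm given $A^{obs}$ and $|\mathcal R|$ outputs, with probability at least $\delta$, at most $2k$ nodes of which at least $\delta k$ lie in one cluster. Then Hidden Mixture has a polynomial-time test with false alarm probability $o(1)$ and power at least $\delta-o(1)$.*
2. *Every polynomial $f$ of degree at most $n^{1/20}$ in the entries of $V$ satisfies $|\mathbb E_{H_1}f-\mathbb E_{H_0}f|\le o(1)\sqrt{\operatorname{Var}_{H_0}f}$.*

**Discussion:**

1. **Few clusters.** Let $K=o(\log n)$ and $r\to0$ in Theorem 3. Then $\mathbf D=\Gamma_{\rm deg}$ is the sharp worst-case threshold, and Program 1.2 attains it. For fixed $p,q,K$, the critical rate is $\frac{\sigma_p+\sigma_q}{p-q}\sqrt{2\log n/k}$. Under MAR, a rate of order $\log n/n$ suffices.
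2. **Many clusters.** Let $K\gg\log n$ and $r\to0$ in Theorem 4, a regime in which $p-q\to0$. Unless Hidden Mixture has an efficient test, the sharp worst-case computational threshold is
$$k=\frac1r\cdot\frac{2\sqrt{nq(1-q)}}{p-q},$$
and Program 1.2 attains it. This is bound (2.3) of [1] for a *fully observed* graph, divided by $r$.
3. **Limits.** Theorem 4 is evidence of hardness, not an unconditional bound. We do not determine the exact constants for fixed $r$, or the computational threshold outside the stated range.

## 3 Proof of Results on Success

Write $\xi=A-P$ and $N=\Omega\circ\xi$. Let $Z$ equal $N+(\Omega-rJ)\circ(P-aJ)$ off the diagonal. Choose its diagonal, which lies in $[-1,1]$, so that
$$\hat A=(1-r)aJ+r\big(qJ+(p-q)L^0\big)+Z.$$
Let $Q$ have columns $\mathbf 1_{\mathcal C_i}/\sqrt{n_i}$, and let $Z_i$ consist of the rows of $Z$ in $\mathcal C_i$.

### 3.1 The dual certificate

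**Lemma 3.1.** *Suppose $\|Z\|\le\rho$ and $\max_i\|Z_iQ\|\le g$, where $g>0$. Suppose $|(Z\mathbf 1_{\mathcal C_i})_l|$ is at most $\zeta_p$ for $l\in\mathcal C_i$ and at most $\zeta_q$ for $l\notin\mathcal C_i$. If*
$$n_{\min}r(p-q)\ge\rho+\zeta_p+\zeta_q+3g,$$
*then Program 1.2 succeeds with $\lambda=1/\mu$, where $\mu=\rho+g$.*

*Proof.* Define $s\in(q,p)$ by $n_{\min}r(s-q)=\zeta_q+g$. Put $t=(1-r)a+rs\le1$ and $F=\hat A-tJ-\mu QQ^T$. The sum of row $l$ of $F$ over $\mathcal C_j$ is at least $g$ if $l\in\mathcal C_j$, and at most $-g$ otherwise.

On a block $\mathcal C_i\times\mathcal C_j$, let $x_l$, $y_m$ and $z$ be the row, column and overall means of $F$. They have the same sign, and $|z|\ge g/\sqrt{n_in_j}$. Set $Y_{lm}=x_ly_m/z$. For an outlier $l$ and $m\in\mathcal C_j$, let $Y_{lm}=Y_{ml}$ be the mean of row $l$ of $F$ over $\mathcal C_j$. On the outlier block set $Y_{lm}=-r(s-q)$. Thus $Y$ is positive where $L^0=1$ and negative elsewhere.

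Let $W=F-Y$ and $S=I-QQ^T$. Then $W=SZS-E$, where $E_{lm}=(x_l-z)(y_m-z)/z$ on the blocks $\mathcal C_i\times\mathcal C_j$ and $E=0$ elsewhere. In particular $WQ=0$. For a unit vector $w$, let $t_{ij}=\sum_{l\in\mathcal C_i}w_l(SZQ)_{lj}$. Then
$$|w^TEw|\le g^{-1}\sum_{i,j}|t_{ij}t_{ji}|\le g^{-1}\sum_{i,j}t_{ij}^2\le g.$$
So $\|W\|\le\mu$, and $QQ^T+W/\mu$ is a subgradient of the nuclear norm at $L^0$.

For feasible $L^0+H$ with $H\neq0$, the change in the objective, multiplied by $\mu$, is at least
$$\langle\mu QQ^T+W+J-\hat A,H\rangle=-\langle Y,H\rangle+(1-t)\langle J,H\rangle>0.\qquad\blacksquare$$

### 3.2 Bounding the noise

We use the following result [16, 17]. Let $X$ be symmetric, with independent centered entries bounded by 1 and row sums of variances at most $v$. For each $\epsilon>0$,
$$\mathbb P\big(\|X\|>(2+\epsilon)\sqrt v+t\big)\le ne^{-t^2/C_\epsilon}.\tag{3.1}$$

In both parts of Theorem 1 we have $rk\ge\log n$. By (3.1) and Bernstein's inequality, w.h.p. $Z-N$ has norm $O(\sqrt{rn})$, and its row sums over clusters are $O(\sqrt{rk\log n})$.

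**Lemma 3.2.** *Under MAR, if $rk\ge\log n$, the same two bounds hold for $N$.*

*Proof.* Let $\ell_e=\ell_e(A_e)$ have mean one. Since $\mathbb P(\Omega=\omega\mid A)$ does not involve entries outside $\omega$,
$$\mathbb E\prod_{e\in\Omega}\ell_e=\sum_\omega\mathbb E\Big[\mathbb P(\Omega=\omega\mid A)\prod_{\text{all }e}\ell_e\Big]=1.$$
Take $|t_e|\le1$ and $\ell_e=e^{2t_e\xi_e}/m_e$, where $m_e=\mathbb Ee^{2t_e\xi_e}\le1+t_e^2$. By Cauchy–Schwarz and the law of $\Omega$,
$$\mathbb Ee^{\sum t_eN_e}\le\Big(\mathbb E\prod_{e\in\Omega}m_e\Big)^{1/2}\le e^{r\sum t_e^2/2}.\tag{3.2}$$
Taking $t_e=\pm\sqrt{\log n/(rk)}$ on the relevant pairs gives the row sum bound.

For the norm we split into light and heavy pairs, as in [18]. Let $x$ range over a $1/4$-net of the sphere of size at most $9^n$. Clip $x_lx_m$ to $[-\tau,\tau]$, where $\tau=\sqrt{r/n}$. By (3.2) and a union bound, w.h.p. the clipped part of $|\sum_{l<m}x_lx_mN_{lm}|$ is at most $3n\tau=3\sqrt{rn}$ on the whole net.

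The remainder is at most $\sum_{l<m}\Omega_{lm}\psi(x_lx_m)$, where $\psi(u)=(|u|-\tau)_+$. Its mean is at most $r/\tau=\sqrt{rn}$. Let $\Delta$ be its largest deviation from the mean over $x$. Symmetrization and the contraction principle [19, Theorem 4.12] give
$$\mathbb E\phi(\Delta)\le\mathbb E\phi(2\|\varepsilon\circ\Omega\|)$$
for convex nondecreasing $\phi$, where $\varepsilon$ has independent random signs. Take $\phi(u)=(u-C\sqrt{rn})_+$. The right side is $o(1)$ by (3.1). ∎

### 3.3 The Final Step

Part 1 of Theorem 1 follows from Lemmas 3.1 and 3.2 with $g=\rho$.

For part 2, mean-MAR says that $N=\mathbb E[\xi\mid A^{obs}]$. Hence $\mathbb Ef(N)\le\mathbb Ef(\xi)$ for every convex $f$. This gives three bounds w.h.p.

- Taking $f=(\|\cdot\|-t)_+$ and using (3.1) gives $\|N\|\le(1+o(1))\Gamma_{\rm spec}+2\sqrt k$.
- Exponentials of linear forms are convex, so Bernstein's bound for $\xi$ holds for $N$. All $nK$ row sums over clusters are at most $(1+o(1))\sigma\sqrt{2k\log(nK)}$ in absolute value, with $\sigma=\sigma_p$ or $\sigma_q$ as appropriate.
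- For unit $w$ and $y$, the form $w^TZ_iQy$ has subgaussian norm $O(1)$, for the same reason. A net argument gives $\max_i\|Z_iQ\|=O(\sqrt{k+K})=O(\sqrt k)$.

Finally, $k\log(2K)=o(n+k\log n)$, as one sees by treating $K\le\log n$ and $K>\log n$ separately. Adding the bounds for $Z-N$, we may take
$$\rho+\zeta_p+\zeta_q+3g\le(1+o(1)+C\sqrt r)(\Gamma_{\rm spec}+\Gamma_{\rm deg})$$
in Lemma 3.1. ∎

## 4 Constructing Mean-MAR Mechanisms

Let $\tilde P$ be a random vector of edge probabilities, clipped to $[0,1]$ when used for sampling. Write $\mathrm{Obs}(\tilde P)$ for the law obtained by drawing a graph from $\tilde P$ and observing it through an independent mask of rate $r$. We show how to produce such laws from the true block model. Call a random vector $U$ *admissible* if its coordinates are independent and centered, with $P_e+U_e\in[r,1-r]$.

### 4.1 Moving a conditional mean into the observed pairs

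**Lemma 4.1.** *Suppose $U$ is admissible, all $\tilde P_e\in[0,1]$, and $\mathbb E[U\mid\tilde P]=r(\tilde P-P)$. Then some mean-MAR mechanism has $A^{obs}\sim\mathrm{Obs}(\tilde P)$.*

*Proof.* Given $(U,\tilde P)$, treat the pairs independently. Observe $e$ with probability $r$. Make it an edge with probability $\tilde P_e$ if it is observed, and otherwise with probability
$$\frac{P_e+U_e-r\tilde P_e}{1-r}\in[0,1].\tag{4.1}$$
Given $(U,\tilde P)$, the $A_e$ are independent Bernoulli$(P_e+U_e)$. So $A$ follows the block model, and $\Omega$ has the required law. The data are conditionally independent of $U$ given $\tilde P$. Averaging (4.1) given $(\tilde P,A^{obs})$ therefore replaces $U_e$ by $r(\tilde P_e-P_e)$, which yields $P_e$. ∎

### 4.2 Replacing bounded noise by Gaussian noise

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. For random vectors of dimension at most $n^2$, write $Y\lesssim Y'$ if $\mathbb Ef(Y)-\mathbb Ef(Y')$ has a negligible upper bound, uniformly over convex 1-Lipschitz $f$.

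Call $X$ *regular* if its coordinates are independent with mean 0 and variance 1, and each has a density that is at least $1/C$ on its support, an interval in $[-C,C]$. Here $C$ does not depend on $n$. Below, $G$ and $G'$ are standard Gaussian vectors, independent of each other and of $X$.

**Lemma 4.2.** *If $X$ is regular and $\Pi$ is an orthogonal projection with all $\Pi_{ee}\le n^{-1/10}$, then*
$$(I-\Pi)X+\Pi G\ \lesssim\ X+n^{-1/50}G'.$$

*Proof.* If $X_e$ has density $\varrho$, define on its support
$$\tau_e(x)=\frac1{\varrho(x)}\int_x^\infty u\varrho(u)\,du,\qquad\kappa_e(x)=\frac1{\varrho(x)}\int_x^\infty(1-\tau_e(u))\varrho(u)\,du.$$
Both are uniformly bounded. Integration by parts gives $\mathbb E[X_e\phi]=\mathbb E[\tau_e\phi']$. Since $\mathbb E\tau_e=1$, it also gives $\mathbb E[(1-\tau_e)\phi]=\mathbb E[\kappa_e\phi']$.

Convolve $f$ with a Gaussian of standard deviation $\eta=e^{-(\log n)^{3/2}}$. This changes $f$ negligibly. Its Hessian $H\succeq0$ now satisfies $\operatorname{tr}H\le n/\eta$. For $0\le t\le\pi/2$, put
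$$B_t=I-(1-\cos t)\Pi,\qquad Y_t=B_tX+\sin t\,\Pi G+n^{-1/50}\sqrt{1-2t/\pi}\,G'.$$
With derivatives of $f$ evaluated at $Y_t$,
$$\frac d{dt}\mathbb Ef(Y_t)=-\sin t\,\mathbb E\langle\Pi X,\nabla f\rangle+\cos t\,\mathbb E\langle\Pi G,\nabla f\rangle-\frac{n^{-1/25}}\pi\mathbb E\operatorname{tr}H.$$
Integrating by parts in $X_e$, and then in $G$, gives
$$\sin t\,\mathbb E\langle\Pi X,\nabla f\rangle=\sin t\sum_e\mathbb E\,\tau_e(\Pi HB_t)_{ee}=\sum_e\mathbb E\,\tau_e(\Pi G)_e(B_t\nabla f)_e.$$
Since $B_t\Pi=\cos t\,\Pi$, the first two terms of the derivative sum to
$$\sum_e\mathbb E(1-\tau_e)(\Pi G)_e(B_t\nabla f)_e=\sum_e\mathbb E\,\kappa_e(\Pi G)_e(B_tHB_t)_{ee}\le C\,\mathbb E\big[\|\Pi G\|_\infty\operatorname{tr}H\big].$$
The inequality uses $H\succeq0$ and $\|B_t\|\le1$. When $\|\Pi G\|_\infty\le n^{-1/20}\log n$, the third term absorbs this contribution. The complementary event has probability at most $2n^2e^{-(\log n)^2/2}$ and contributes negligibly. Integrate over $t$. ∎

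Call $M$ *tame* if $M\lesssim X+n^{-1/60}G'$ for every regular $X$. The zero vector is tame. By Jensen's inequality, tameness is preserved by conditional expectation, convex combination and deletion of coordinates. Lemma 4.2 therefore implies:

$$\text{a centered Gaussian vector with covariance at most such a }\Pi\text{ is tame.}\tag{4.2}$$

**Lemma 4.3.** *Fix $\epsilon\in(0,1)$ and let $r\le\epsilon c_0/4$. Suppose $r(\tilde P-P)=w\circ M$, where $M$ is tame and the $w_e\in[0,(1-\epsilon)\sigma_{P_e}]$ are deterministic. Suppose all $\tilde P_e\in[c_0/2,1-c_0/2]$ outside an event of negligible probability. Then some mean-MAR mechanism has data within $o(1)$ of $\mathrm{Obs}(\tilde P)$ in total variation.*

*Proof.* The centered law on the endpoints of $(1-\epsilon/2)[-P_e,1-P_e]$ has standard deviation $(1-\epsilon/2)\sigma_{P_e}$. Approximate it by a centered density bounded below on that interval, and normalize. This gives a regular $X$ with $w_eX_e$ in the interval. Put $U=w\circ(X+n^{-1/60}G')$, with the coordinates of $G'$ clipped at $\pm\log n$. For large $n$, $U$ is admissible, and $w\circ M\lesssim U$.

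The quantitative form of Strassen's theorem [8, Section 3] states that, for integrable $Y$ and $U$,
$$\inf_{\rm couplings}\mathbb E\big\|Y-\mathbb E[U\mid Y]\big\|_2=\sup_{f\text{ convex, 1-Lipschitz}}\big(\mathbb Ef(Y)-\mathbb Ef(U)\big).$$
So in some coupling, $P'=P+\mathbb E[U\mid\tilde P]/r$ is at negligible expected distance from $\tilde P$. The event that some $P'_e\notin[0,1]$ then has negligible probability $b$.

Let $\mathcal B$ be the union of that event with an independent event of probability $1/n$. Then $|\mathbb E[U_e\mid\mathcal B]|\le nb\le rc_0$. Set $P''=P'$ off $\mathcal B$ and $P''=P+\mathbb E[U\mid\mathcal B]/r$ on $\mathcal B$. Lemma 4.1 applies exactly to $P''$. The total variation error is at most $\mathbb P(\mathcal B)+\mathbb E\|P'-\tilde P\|_1=o(1)$. ∎

### 4.3 Reaching the spectral edge

Give the symmetric matrices the inner product $\frac12\operatorname{tr}(YY')$. The coordinates are the off-diagonal entries and the diagonal entries divided by $\sqrt2$. The standard Gaussian $G$ is then a GOE matrix. For a projection $S$ on $\mathbb R^n$, define
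$$\Pi_SY=Y-(I-S)Y(I-S).$$
This is an orthogonal projection whose diagonal entries are at most $2\max_lS_{ll}$.

**Lemma 4.4.** *Fix $\epsilon\in(0,1)$. Let $M\succeq0$ have an orthogonally invariant law, rank at most $n^{5/6}$, and norm at most $\Delta=(2-\epsilon)\sqrt n$. Then its off-diagonal part is tame.*

*Proof.* Condition on the spectrum and write $M=\int_0^\Delta\mathbf 1(M>u)\,du$. By convexity it suffices to treat $\Delta$ times a Haar projection of rank $h$, uniformly over $1\le h\le n^{5/6}$.

Fix an integer $T>2/\epsilon$. Let $Q_1$ be a uniform $n\times h$ orthonormal frame, independent of $G$ and $X$. Let $S_j$ project onto the span of $Q_1,\dots,Q_j$. Define $Q_{j+1}$ by the polar decomposition
$$(I-S_j)GQ_j=Q_{j+1}\Lambda_j.$$
Put $\Pi_0=0$, $\Pi_j=\Pi_{S_j}$ and $\mathcal F_j=\sigma(Q_1,\Pi_1G,\dots,\Pi_jG)$. The frame $Q_{j+1}$ is $\mathcal F_j$-measurable. By induction, given $\mathcal F_j$, $(I-\Pi_j)G$ is standard Gaussian on the range of $I-\Pi_j$. Each $S_j$ is a Haar projection of rank $jh$, so $\max_l(S_j)_{ll}\le n^{-1/10}/2$ outside an event of negligible probability.

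Let $Y_j=\Pi_jG+(I-\Pi_j)X$. Given $\mathcal F_j$, apply Lemma 4.2 to the projection $\Pi_{j+1}-\Pi_j$ and the function $x\mapsto f(\Pi_jG+(I-\Pi_j)x)$. On the exceptional event the conditional error is polynomial in $n$. With Jensen's inequality this gives $Y_{j+1}\lesssim Y_j+n^{-1/50}G'$. Iterating from $Y_0=X$ shows that $Y_T$ is tame.

Put $Q_*=T^{-1/2}\sum_{j\le T}Q_j$ and $S_*=Q_*Q_*^T$. Since $\mathbb E[Y_T\mid\mathcal F_T]=\Pi_TG=\mathbb E[G\mid\mathcal F_T]$, the matrix $\mathbb E[G\mid S_*]$ is tame. By orthogonal invariance, $S_*$ is a Haar projection and
$$\mathbb E[G\mid S_*]=\alpha S_*+\beta(I-S_*),\qquad\alpha h+\beta(n-h)=0.$$

The blocks $Q_i^TGQ_j$ vanish for $i>j+1$, equal $\Lambda_j$ for $i=j+1$, and have mean zero for $i=j$. The eigenvalues of $\Lambda_j$ are the singular values of an $(n-jh)\times h$ standard Gaussian matrix. The least of them has mean at least $\sqrt{n-jh}-\sqrt h$ [20]. Hence
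$$\alpha=\frac2{Th}\sum_{j<T}\mathbb E\operatorname{tr}\Lambda_j\ge(2-2/T-o(1))\sqrt n\ge\Delta,$$
and $\beta\le0$. Off the diagonal, $\Delta S_*$ equals $\mathbb E[G\mid S_*]$ times $\Delta/(\alpha-\beta)\le1$. ∎

## 5 Proof of the Lower Bounds

### 5.1 Proof of Theorem 2

Let $s$ be the least odd integer that is at least $8k^2/(c_0n)$. Then $s\le10k^2/(c_0n)=o(k)$. Fix $\mathcal S\subset\mathcal C_1$ of size $s$. Let $U_e=\pm b$ have independent fair signs on the pairs between $\mathcal S$ and the complement of $\mathcal C_1$, and let $U_e=0$ elsewhere.

Mark each node $m\notin\mathcal C_1$ with probability $2c_0$ if most of its $s$ signs are positive, and never otherwise. The marks are independent and have probability $c_0$. For $l\in\mathcal S$, symmetry and Khintchine's inequality give $\mathbb E[U_{lm}\mid m\text{ marked}]\ge b/\sqrt{2s}$. Choose $b\le r\sqrt{2s}$ so that this mean equals $r(1-q)$. For small $c$ we have $b+r\le c_0$, so $U$ is admissible.

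Let $\mathcal T$ be the marked set and $\tilde P=P+\mathbb E[U\mid\mathcal T]/r$. Then $\tilde P=1$ on $\mathcal S\times\mathcal T$. Between $\mathcal S$ and the unmarked nodes outside $\mathcal C_1$ it equals $q-(1-q)c_0/(1-c_0)\ge0$. Use the mechanism of Lemma 4.1.

W.h.p. $|\mathcal T|\ge c_0n/2$, so $s|\mathcal T|>n_1^2$. Put
$$H=\frac{\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal T}^T+\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal S}^T}{2s|\mathcal T|}-\frac{\mathbf 1_{\mathcal C_1}\mathbf 1_{\mathcal C_1}^T}{n_1^2}.$$
Then $\langle J,H\rangle=0$, $L^0+H$ is feasible, and
$$\|L^0+H\|_\star\le\|L^0\|_\star-\frac1{n_1}+\frac1{\sqrt{s|\mathcal T|}}<\|L^0\|_\star.$$

Since $rk\to\infty$, w.h.p. the densities of observed edges and observed non-edges are $r$ and $0$ on $\mathcal S\times\mathcal T$, and $rp$ and $r(1-p)$ on $\mathcal C_1\times\mathcal C_1$, up to $o(r)$. Thus $\langle\hat A,H\rangle=r(1-p)+o(r)>0$, uniformly in $a$. Both objectives strictly decrease. ∎

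### 5.2 Proof of Theorem 3

Let $h=\lceil\log n\rceil$ and $s=(\sigma_qp+\sigma_pq)/(\sigma_p+\sigma_q)$. Choose a clustered node $u$ and a set $\mathcal T$ of $h$ outliers, uniformly and independently. Let $\mathcal C$ be the cluster of $u$. Define $P^*$ to equal $s$ on the pairs between $\{u\}\cup\mathcal T$ and $\mathcal C\setminus\{u\}$, and to equal $P$ elsewhere.

Reveal $\{u\}\cup\mathcal T$, $\mathcal C\setminus\{u\}$ and the other clusters to the estimator. These determine $P^*$, and $u$ remains uniform among $h+1$ nodes. Under $\mathrm{Obs}(P^*)$, exact recovery therefore has probability at most $1/(h+1)$.

We approximate this law by a mean-MAR mechanism. Let $\tilde P=P$, except that
$$\tilde P_{lm}=p-(p-s)(\mathbf 1_{l=u}+\mathbf 1_{m=u}-2/k),\qquad\tilde P_{vl}=q+(s-q)(\mathbf 1_{v\in\mathcal T}-h/n_0)$$
for $l,m\in\mathcal C$ and outliers $v$. Given $(u,\mathcal T)$, the Kullback–Leibler divergence between the two observation laws is at most
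$$Cr\sum_e(\tilde P_e-P_e^*)^2\le C'r(p-q)^2h^2=o(1),$$
because $r(p-q)=O(\sqrt{\log n/k})$.

It remains to check Lemma 4.3. Take independent standard Gaussians $g_l$ for clustered nodes, and $g_{vi}$ for outliers $v$ and clusters $i$. Let $\bar g_i$ be the mean of $g_l$ over $\mathcal C_i$. For $l,m\in\mathcal C_i$, set
$$Y_{lm}=-(g_l+g_m-2\bar g_i)/\sqrt k,\qquad Y_{vl}=g_{vi}/\sqrt k,$$
and let $Y=0$ elsewhere. The nonzero eigenvalues of the covariance of $Y$ are $1-2/k$ and $1$, and its diagonal entries are at most $2/k$. The projection onto its range thus has diagonal at most $3/k$. By (4.2), $Y$ is tame.

Realize $u$ as the maximizer of $g_l$. Realize $\mathcal T$ as the $h$ outliers with largest $g_{vi}$, where $\mathcal C_i=\mathcal C$. By exchangeability,
$$\mathbb E[g_l\mid u,\mathcal T]=b_1\Big(\mathbf 1_{l=u}-\frac1{Kk}\Big),\qquad\mathbb E[g_{vi}\mid u,\mathcal T]=b_2\Big(\mathbf 1_{v\in\mathcal T}-\frac h{n_0}\Big),$$
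and the other $g_{vj}$ have conditional mean zero. Gaussian order statistics give $b_1,b_2=(1+o(1))\sqrt{2\log n}$.

Hence $r(\tilde P-P)=w\circ\mathbb E[Y\mid u,\mathcal T]$, with deterministic weights
$$w_e=(1+o(1))\,\sigma_{P_e}\mathbf D/\Gamma_{\rm deg}\le(1-\epsilon/2)\sigma_{P_e}.$$
Lemma 4.3 applies with $r_0=\epsilon c_0/8$. ∎

### 5.3 Proof of Theorem 4

**The reduction.** Given $V$, put $\eta=(p-q)/((1-\gamma)K)$ and
$$\tilde P_{lm}=q+\eta\big((VV^T)_{lm}+1-\gamma\big).$$
Sample from $\mathrm{Obs}(\tilde P)$ and run the algorithm with each of the at most $n^2$ possible values of $|\mathcal R|$. Let $S_V$ project onto the column span of $V$. Declare $H_1$ if some output $\hat{\mathcal C}$ satisfies
$$|\hat{\mathcal C}|\le2k\quad\text{and}\quad\|S_V\mathbf 1_{\hat{\mathcal C}}\|_2^2\ge\delta^2k/5.$$

Under $H_0$, $S_V$ is a Haar projection of rank $o(n)$, so a fixed set passes with probability $e^{-c_\delta n}$. Since $K\to\infty$, there are $e^{o(n)}$ sets of size at most $2k$. The false alarm probability is $o(1)$.

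**Under $H_1$ the sample is close to mean-MAR data.** Condition on $\Theta$, which defines the clusters. W.h.p. $|n_i-k|\le k^{2/3}$ for all $i$. Off the diagonal, $r(\tilde P-P)=r\eta(M_1+M_2)$, where
$$M_1=\gamma G_1G_1^T+G_2G_2^T,\qquad M_2=\sqrt{\gamma(1-\gamma)}\,(\Theta G_1^T+G_1\Theta^T).$$
The hypothesis on $\mathbf D$ gives $r\eta\le2(1-\epsilon)\sigma_q/((1-\gamma)\sqrt n)$. In particular $p-q=o(1)$. Outside an event of negligible probability,
$$\max_e|\tilde P_e-q|\le C\eta(\sqrt d+K)\log n=O(n^{-1/30}\log n).$$

The matrix $M_1$ is orthogonally invariant and has rank at most $d$. Replacing it by zero when $\|M_1\|>(1+\gamma)n$ changes it negligibly in expected norm. By Lemma 4.4, the off-diagonal part of $\frac{2(1-\gamma)}{(1+\gamma)\sqrt n}M_1$ is tame.

Let $S$ project onto the span of the cluster indicators, so that $S_{ll}\le2/k$. The Gaussian matrix $M_2$ lies in the range of $\Pi_S$. Since $\|\Theta\|^2\le2n$, its covariance is at most $4\gamma n\Pi_S$. By (4.2), $M_2/(2\sqrt{\gamma n})$ is tame.

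Choose $\gamma<1/2$ so small that
$$\frac{(1-\epsilon)(1+\gamma)}{(1-\gamma)^2}+\frac{4\sqrt\gamma}{1-\gamma}\le1-\epsilon/2.$$
By convexity, $r(\tilde P-P)$ is $(1-\epsilon/2)\sigma_q$ times a tame vector. As $\sigma_p=\sigma_q+o(1)$, Lemma 4.3 applies with $r_0=\epsilon c_0/12$. With probability at least $\delta-o(1)$, some output $\hat{\mathcal C}$ of size at most $2k$ therefore contains $\delta k$ nodes of some $\mathcal C_i$.

**Such an output passes the test.** The column span of $V$ contains
$$y_i=\sqrt{1-\gamma}\,(\mathbf 1_{\mathcal C_i}-\mathbf 1/K)+\sqrt\gamma\,G_1\theta_i/K.$$
The last term has independent Gaussian entries of variance at most $1/K$. By a union bound, w.h.p. its sum over every set of at most $2k$ nodes is $O(k\sqrt{\log K/K})=o(k)$, for all $i$. Also $\|y_i\|_2^2\le(2+o(1))k$ for all $i$. Hence
$$\|S_V\mathbf 1_{\hat{\mathcal C}}\|_2^2\ge\frac{\langle y_i,\mathbf 1_{\hat{\mathcal C}}\rangle^2}{\|y_i\|_2^2}\ge\frac{\delta^2k}5.$$
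This proves part 1.

**Low-degree polynomials.** Let $\mathcal H_t$ be the orthonormally scaled Hermite tensor of order $t$ on $\mathbb R^{K-1}$. Its mean under the hidden mixture is $T_t=(1-\gamma)^{t/2}K^{-1}\sum_i\mathcal H_t(\theta_i)$. The simplex has mean zero and identity covariance, so $T_1=T_2=0$. Mehler's formula at $z=1/K$ gives
$$\sum_tz^t\|\mathcal H_t(\theta_i)\|^2=(1-z^2)^{-(K-1)/2}e^{z(K-1)/(1+z)}\le5.$$
Thus $\|T_t\|^2\le(2K)^t$ for $t\ge3$.

Let $Q,Q'$ be independent uniform $d\times(K-1)$ frames. By Hermite expansion, the supremum of $(\mathbb E_{H_1}f-\mathbb E_{H_0}f)^2/\operatorname{Var}_{H_0}f$ equals
$$\sum_{0<t_1+\dots+t_n\le n^{1/20}}\mathbb E\prod_{l=1}^n\big\langle T_{t_l},(Q^TQ')^{\otimes t_l}T_{t_l}\big\rangle.$$
In a nonzero term, each $t_l$ is 0 or at least 3. There are at most $2^jn^{j/3}$ such terms with $\sum_lt_l=j$. A net argument gives $(\mathbb E\|Q^TQ'\|^j)^{1/j}\le C\sqrt{(K+j)/d}$. The sum is therefore at most
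$$\sum_{3\le j\le n^{1/20}}\Big(C'Kn^{1/3}\sqrt{(K+j)/d}\Big)^j\le\sum_{j\ge3}(C''n^{-1/120})^j=o(1).\qquad\blacksquare$$

## References

[1] R. Korlakai Vinayak, S. Oymak, B. Hassibi. Graph clustering with missing data: convex algorithms and analysis. NIPS, 2014.

[2] Y. Chen, A. Jalali, S. Sanghavi, H. Xu. Clustering partially observed graphs via convex optimization. JMLR, 2014.

[3] D. Rubin. Inference and missing data. Biometrika, 1976.

[4] T. Tabouy, P. Barbillon, J. Chiquet. Variational inference for stochastic block models from sampled data. JASA, 2020.

[5] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? STOC, 2016.

[6] X.-L. Meng. Statistical paradises and paradoxes in big data (I). Ann. Appl. Stat., 2018.

[7] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[8] N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. J. Funct. Anal., 2017.

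[9] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[10] E. Ercan. Vector balancing in convex order. arXiv:2609.38228.

[11] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[12] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.

[13] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[14] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[15] A. Perry, A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. SampTA, 2017.

[16] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.

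[17] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. Invent. Math., 2018.

[18] J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. STOC, 1989.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
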